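\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{Convergence to local minima over time-varying networks with unbounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Distributed stochastic gradient descent with asynchronous clocks, unbounded delays and gradient errors is known to approach the stationary points of its objective. We show when it approaches minima. For every real-analytic objective with nondegenerate sampling noise, bounded runs converge almost surely to a small neighborhood of a connected set of local minimizers, provided that the step-sizes $a(n)$ and the errors $\epsilon^n$ satisfy $\sqrt{a(n)}+\|\epsilon^n\|\le\delta\,a(n)\log n$ for a small constant $\delta$. The neighborhood shrinks to the set itself when $a(n)\log n$ and the product of step-size and delay tend to zero. Saddle points may be degenerate to any order and need not be isolated. Clocks, delays and errors may be chosen by an adversary who sees the past. The exponents are sharp. With $a(n)=(\log n)^{-p}$ and errors of size $(\log n)^{-q}$, convergence to local minimizers holds for $1<p<2$ and $q>p-1$. It can fail for $p>2$, for $q<p-1$, and for every power-law step-size. For power-law step-sizes we prove that strict saddle points are still avoided if the clocks are fixed in advance.
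\end{abstract}

\section{INTRODUCTION}
Agents that tune a shared objective over a wireless network work under several handicaps at once. They run at different speeds, they hear from each other late, and they see only noisy and possibly biased gradients. Their task is to solve
\begin{equation}\label{prob}
\min_{x=(x_1,\dots,x_D)\in\R^d}F(x),\qquad F(x)=\E_\xi f(x,\xi),
\end{equation}
where agent $i$ controls the block $x_i$. This paper asks whether gradient descent, run under these handicaps, ends up at a minimum of $F$.

Theorem 1 of Ramaswamy, Redder and Quevedo \cite{RRQ} states that bounded iterates converge to a neighborhood of the minimum set, whose size depends on the level of the gradient errors. The argument given there ends with an approximate stationarity condition, which saddle points satisfy as well. Redder, Ramaswamy and Karl \cite{RRK1,RRK2} weakened the assumptions on delays and stability, and they state their conclusions for stationary points. The general nonconvex result of Zhou et al.\ \cite{Zhou} on large delays is also about stationarity. So are the bounds of Tadi\'c and Doucet \cite{TD} and of Bolte, Le, Moulines and Pauwels \cite{BLMP} for persistent errors. Hypotheses such as the Polyak--\L ojasiewicz inequality, used recently in \cite{PSM}, lead to minima by excluding all other stationary points.

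Two lines of work go beyond stationarity, both for a single processor. The first shows that noise prevents convergence to \emph{strict} saddles, that is, stationary points where the Hessian has a negative eigenvalue. It is due to Pemantle \cite{Pem} and Brandi\`ere and Duflo \cite{BD}; see also \cite{Ben,MHKC}, and \cite{BBHS} for time-dependent dynamics with a limiting linearization. Degenerate saddles lie outside this theory, and they can attract the iterates with positive probability \cite{Pem2}. The second line studies annealing and large deviations \cite{Kus,GM,AIMM}. It describes the long-run distribution of a Markovian algorithm through escape probabilities of the form $\exp(-\text{barrier}/\text{temperature})$. A degenerate saddle has barrier zero on this scale. Whether it is left under a given schedule depends on lower-order terms, and we shall see that asynchrony changes those terms.

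\subsection{Our Contributions}
Theorem~\ref{main} replaces stationarity by local minimality in the asynchronous, delayed and biased setting of \cite{RRQ}. It applies to every analytic objective, with no condition on the saddle points, and it permits persistent errors. The key estimate is that the iterates leave any non-minimizing set of stationary points with probability at least
\[
\exp\big(-C(\sqrt a+\text{error level})/a\big)
\]
per attempt, where $a$ is the current step-size, whatever the network does. We know of no earlier result that gives explicit step-sizes with almost sure convergence to local minimizers for all analytic objectives, even for one agent. If all local minimizers are global, we obtain convergence to the minimum set. Deep linear networks are an example with this property that has degenerate saddles \cite{Kaw}.

The result requires logarithmically decaying step-sizes, and with them delays that grow at most polylogarithmically. Theorem~\ref{algo} verifies the assumptions for lossy multi-hop networks. Theorem~\ref{sharp} shows that the exponents for the step-sizes and the errors cannot be improved, and that no power-law step-size has the same guarantee. For power-law step-sizes, Theorem~\ref{strict} shows that strict saddles are avoided under the delay assumption of \cite{RRQ}, even when the update frequencies have no limit. We do not claim that the minimizers found are global in general, and, as in \cite{RRQ}, we do not prove that the iterates are bounded.

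The next section fixes the model.

\section{Distributed optimization over time-varying networks}
Let $x_i\in\R^{d_i}$, with $\sum_id_i=d$. At tick $n\ge1$ of a global clock, which serves only for the analysis, the agents perform
\begin{equation}\label{iter}
x_i^{n+1}=x_i^n-\alpha_i^n\big(\nabla_{x_i}f(\hat x^{n,i},\xi^n)+\epsilon_i^n\big),\qquad \alpha_i^n=a(\nu(n,i))\,I(i\in Y^n).
\end{equation}
This is the iteration of \cite{RRQ}, in which\\
\textbf{(i)} $Y^n$ is the set of active agents, and $\nu(n,i)=\#\{m\le n:i\in Y^m\}$;\\
\textbf{(ii)} $\hat x^{n,i}=(x_1^{n-\tau_{1i}(n)},\dots,x_D^{n-\tau_{Di}(n)})$ is the view of agent $i$, with $0\le\tau_{ji}(n)<n$;\\
\textbf{(iii)} $\epsilon^n$ is an additive error.\\
We write $\tau(n)=\max_{i,j}\tau_{ji}(n)$.

\textbf{What the network may know.} There is a filtration $(\F^n)_{n\ge0}$ such that $x^n$, $Y^n$, $\tau_{ji}(n)$ and $\epsilon^n$ are $\F^n$-measurable. The sample $\xi^n$ is $\F^{n+1}$-measurable, independent of $\F^n$, and distributed as $\xi$. Thus clocks, delays and errors may depend on all earlier samples.

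\textbf{Windows.} Fix $T\ge1$. Put $n_1=1$, and let $n_{k+1}$ be the first integer with $\sum_{n_k\le n<n_{k+1}}a(n)\ge T$. We call $W_k=\{n_k,\dots,n_{k+1}-1\}$ the $k$-th window.

\section{Analysis of \eqref{iter}}
Let $\Lambda^n$ be the diagonal matrix that multiplies block $i$ by $\alpha_i^n$. Then \eqref{iter} reads
\begin{equation}\label{vec}
x^{n+1}=x^n-\Lambda^n(v^n+M^{n+1}),\qquad v^n=\nabla F(x^n)+e^n.
\end{equation}
Here $v_i^n=\nabla_{x_i}F(\hat x^{n,i})+\epsilon_i^n$ is $\F^n$-measurable, $e^n$ collects the errors and the effect of the delays, and $M_i^{n+1}=\nabla_{x_i}f(\hat x^{n,i},\xi^n)-\nabla_{x_i}F(\hat x^{n,i})$ is the sampling noise.

\subsection{Assumptions on \eqref{iter}}
The numbers $\kappa,R\ge1$ and $\epsilon\ge0$ are deterministic.
\begin{itemize}
\item[\textbf{(A1)}] (i) On every bounded set, $\nabla_xf(\cdot,\xi)$ is bounded and Lipschitz, uniformly in $\xi$.\\
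(ii) The covariance matrix of $\nabla_xf(x,\xi)$ is positive definite for every $x$.\\
(iii) $F$ is real analytic.
\item[\textbf{(A2)}] The sequence $a(n)>0$ is nonincreasing. For all large $n$, $na(n)\ge1/\kappa$ and $a(n)\le\kappa a(2n)$.
\item[\textbf{(A3)}] $\limsup_n\|x^n\|<R$.
\item[\textbf{(A4)}] Almost surely, for all $i$ and all large $n$ and $k$, $\alpha_i^n\le\kappa a(n)$ and $\sum_{m\in W_k}\alpha_i^m\ge1$.
\item[\textbf{(A5)}] Almost surely, $\limsup_n\big(\|\epsilon^n\|+a(n)\tau(n)+a(n)\log n\big)\le\epsilon$.
\end{itemize}
We regard (A3) as an event, which need not have probability one.

\subsection{Remarks on the assumptions}
\begin{remark}
Condition (A1)(i) is the regularity on which the proofs of \cite{RRQ} rest. Some excitation such as (A1)(ii) is needed, since a noiseless run started at a saddle stays there. The agents can enforce it by adding independent random signs to their gradients, which leaves $F$ unchanged.
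\end{remark}

\begin{remark}\label{olddelay}
In \cite{RRQ}, $a(n)=o(n^{-\eta})$ for some $\eta\in(1/2,1)$, and the delays are stochastically dominated by a variable with a finite moment of order $1/\eta$. The Borel--Cantelli lemma then gives $a(n)\tau(n)\to0$, so (A5) reduces to their bound on the errors. That one only needs to control the step-size accumulated during a delay was emphasized in \cite{RRK2}. Replacing square summability by $a(n)\log n\to0$ is classical for bounded noise \cite{Ben}.
\end{remark}

\begin{remark}
Given (A2), condition (A4) holds for suitable $\kappa$ and $T$ if every agent updates at least once in every $B$ ticks. It also holds if $a(n)\asymp1/n$ and $\liminf\nu(n,i)/n\ge c>0$ for all $i$. For other step-sizes a positive update frequency, as assumed in \cite{RRQ}, does not even give stationarity. Take $F=x_1x_2$ and $a(n)=n^{-2/3}$, with no noise and the origin as starting point. Let agent 2 sleep during $[n,2n]$ for a sparse sequence of values of $n$. Vanishing errors can carry $x_1$ to $1$ and back during each sleep, so that $\limsup\|\nabla F(x^n)\|=1$.
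\end{remark}

\subsection{Preliminaries and lemmata}
We assume (A1), (A2), (A4) and (A5) in this section; analyticity is first used after Lemma~\ref{tilt}. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $f$, the law of $\xi$, the block sizes, $R$, $T$ and $\kappa$.

Let $\tilde F$ be the product of $F$ and a smooth cutoff equal to $1$ on $\bar B(0,R+1)$, and let $L$ be a global Lipschitz constant of $\nabla\tilde F$. Put
\begin{gather*}
a_k=a(n_k),\qquad z_k=x^{n_k},\qquad g_k=\|\nabla F(z_k)\|,\qquad \Omega_k=\max_{n_{k-1}\le n\le n_k}\|x^n-z_k\|,\\
\bar\epsilon_k=\max_{n\in W_k}\|\epsilon^n\|,\qquad \vartheta_k=\sum_{n\in W_k}a(n)\|e^n\|.
\end{gather*}
All statements about windows concern $k$ beyond a deterministic threshold. By (A5), $a(n)\to0$, and by (A2), $n_{k+1}\le Cn_k$. Hence $a(n)\asymp a_k$ on $W_{k-1}\cup W_k$, and $|W_k|\asymp1/a_k$.

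Let $0<\lambda\le\lambda_0$, where $\lambda_0<1$ is a small constant. Tick $n$ is \emph{regular} if, for all $i$,
\[
\|x^n\|\le R,\qquad a(n)\tau(n)\le\lambda,\qquad \|\hat x^{n,i}-x^n\|\le\lambda,\qquad \alpha_i^n\le\kappa a(n).
\]
The indicator $I^n$ of this event is $\F^n$-measurable. The window $W_k$ is \emph{regular} if all its ticks are regular, $\|z_{k+1}\|\le R$, and $\sum_{n\in W_k}\alpha_i^n\ge1$ for all $i$.

At a regular tick, $M^{n+1}$ has conditional mean zero and lies within $C\lambda$ of $\nabla_xf(x^n,\xi^n)-\nabla F(x^n)$. So (A1) and compactness give, for small $\lambda_0$,
\begin{equation}\label{noise}
\|M^{n+1}\|\le C,\qquad \Sigma^n:=\operatorname{Cov}(M^{n+1}\mid\F^n)\succeq c\,\mathrm{Id}.
\end{equation}
Finally, let $\omega_k=\max_{n\in W_k}\|\sum_{m=n_k}^nI^m\Lambda^mM^{m+1}\|$.

\begin{lemma}\label{regular}
We have $\E[\omega_k^2\mid\F^{n_k}]\le Ca_k$, and $\limsup_k\omega_k\le C\sqrt\epsilon$ almost surely. There is a constant $C_1\ge1$ with the following property. If $\lambda>C_1\epsilon$, then almost surely on (A3) all late windows are regular, and $\|\hat x^{n,i}-x^n\|\le C_1a(n)\tau(n)$ for all large $n$.
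\end{lemma}
\begin{proof}
The maximal Azuma inequality gives $P(\omega_k>t\mid\F^{n_k})\le2d\exp(-ct^2/a_k)$. This yields the moment bound. Taking $t^2=Ca_k\log n_k$ and applying the Borel--Cantelli lemma yields the second claim.

For large $n$ we have $\tau(n)\le\kappa\lambda_0n\le n/2$. On (A3), every block read at a late tick therefore has norm at most $R$, so $\|x^{m+1}-x^m\|\le Ca(m)$ for large $m$. Since $a(m)\le\kappa a(n)$ for $m\ge n/2$, the bound on $\hat x^{n,i}-x^n$ follows. Regularity now follows from (A4) and (A5).
\end{proof}

The next two lemmata show that a regular window acts like one inexact descent step, in whatever order the agents move.

\begin{lemma}\label{exact}
Let $W_k$ be regular and let $G$ have an $L$-Lipschitz gradient on $\R^d$. Suppose that the recursion $\tilde x^{n+1}=\tilde x^n-\Lambda^n\nabla G(\tilde x^n)$, $n\in W_k$, takes $y$ to $y'$. Then
\[
G(y')\le G(y)-c\|\nabla G(y)\|^2,\qquad \|y'-y\|\le C\|\nabla G(y)\|.
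\]
\end{lemma}
\begin{proof}
Let $S=\sum_{n\in W_k}\sum_i\alpha_i^n\|\nabla_{x_i}G(\tilde x^n)\|^2$. Since $L\kappa a(n)\le1$, the descent lemma gives $G(y')\le G(y)-S/2$. By Cauchy--Schwarz, the path has length at most $\sqrt{\kappa(T+1)S}$. Each agent has total step-size at least $1$, so for each $i$ there is a tick with $\|\nabla_{x_i}G(\tilde x^n)\|^2\le S$. The last two facts give $\|\nabla G(y)\|\le C\sqrt S$, which proves the first claim. The second follows from Gronwall's inequality.
\end{proof}

\begin{lemma}\label{window}
Let $W_k$ be regular and put $r_k=\omega_k+\bar\epsilon_k+\lambda\Omega_k$. There are constants $c_2>0$ and $C_2\ge1$, independent of $\lambda$, such that
\begin{align}
\Omega_{k+1}&\le C_2\big(\min\{g_k,g_{k+1}\}+r_k\big),\label{osc}\\
F(z_{k+1})&\le F(z_k)-c_2g_k^2+C_2r_k^2.\label{desc}
\end{align}
\end{lemma}
\begin{proof}
Put $g=\min\{g_k,g_{k+1}\}$ and $\rho=\omega_k+\vartheta_k$. By \eqref{vec}, for $n_k\le m\le n\le n_{k+1}$,
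\begin{equation}\label{int}
\Big\|x^n-x^m+\sum_{l=m}^{n-1}\Lambda^l\nabla F(x^l)\Big\|\le C\rho.
\end{equation}
Apply Gronwall's inequality forward from $n_k$ and backward from $n_{k+1}$. It shows that the set of these iterates has diameter at most $C(g+\rho)$. Consequently $\sum_{n\in W_k}a(n)\|v^n\|\le C(g+\rho)$.

The delays in $W_k$ are at most $h=\lfloor C\lambda/a_k\rfloor$, and $h\le|W_{k-1}|$ if $\lambda_0$ is small. Splitting each delay interval at $n_k$, we get for $n\in W_k$
\[
\|e^n\|\le\bar\epsilon_k+C\Big(\Omega_kI(n<n_k+h)+\omega_k+\sum_{m\in W_k,\ n-h\le m<n}a(m)\|v^m\|\Big).
\]
Multiply by $a(n)\le a_k$ and sum over $n$. Each $m$ is counted at most $h$ times, so $\rho\le Cr_k+C\lambda(g+\rho)$. For small $\lambda_0$ this gives $\rho\le C(r_k+\lambda g)$, and \eqref{osc} follows.

Now apply Lemma~\ref{exact} with $G=\tilde F$ and $y=z_k$. By \eqref{int} and Gronwall's inequality, $\|z_{k+1}-y'\|\le C\rho$. Also $\|\nabla\tilde F(y')\|\le Cg_k$. Therefore
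\[
F(z_{k+1})\le F(z_k)-cg_k^2+C\rho(g_k+\rho).
\]
Inserting the bound on $\rho$ and using Young's inequality gives \eqref{desc} for small $\lambda_0$.
\end{proof}

Next we bound from below the probability that the noise imitates a prescribed control for one window. The method is the change of measure used for lower bounds in large deviations \cite{FW}. The control may be any adapted process, so it can respond to the network.

\begin{lemma}\label{tilt}
There are constants $c_0>0$ and $C_0\ge1$ with the following property. Let $K\ge1$ and $C_0\sqrt{a_k}\le s\le c_0/K$. For $n\in W_k$, let $u^n$ be $\F^n$-measurable with $\|u^n\|\le Ks$. Then the event
\[
A_k(u)=\Big\{\max_{n\in W_k}\Big\|\sum_{m=n_k}^nI^m\Lambda^m(M^{m+1}-u^m)\Big\|\le s\Big\}
\]
satisfies $P(A_k(u)\mid\F^{n_k})\ge\exp(-CK^2s^2/a_k)$.
\end{lemma}
\begin{proof}
All probabilities are conditional on $\F^{n_k}$. Put $X^{n+1}=\langle(\Sigma^n)^{-1}u^n,M^{n+1}\rangle$ at regular ticks, and $X^{n+1}=0$ otherwise. By \eqref{noise}, $|X^{n+1}|\le1/2$ if $c_0$ is small. Let $Q$ be the probability measure with density $\prod_{n\in W_k}(1+X^{n+1})$. At a regular tick, $\E_Q[M^{n+1}\mid\F^n]=u^n$ and
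\[
\E_Q[\log(1+X^{n+1})\mid\F^n]\le\E_Q[X^{n+1}\mid\F^n]=\langle u^n,(\Sigma^n)^{-1}u^n\rangle\le CK^2s^2.
\]
So the relative entropy $\mathcal H$ of $Q$ with respect to $P$ is at most $CK^2s^2/a_k$.

Under $Q$, the sums defining $A=A_k(u)$ form a martingale with second moment at most $Ca_k$. By Doob's inequality, $Q(A)\ge1/2$ if $C_0$ is large. The entropy inequality $Q(A)\log(1/P(A))\le\mathcal H+\log2$ now gives the claim, since $K^2s^2/a_k\ge1$.
\end{proof}

We turn to the geometry of $F$. Let $\mathcal Z=\{\nabla F=0\}$ and $Z=\mathcal Z\cap\bar B(0,R+1)$. We use three classical facts about analytic functions; see \cite{BM}, in particular Section 6. The last two are \L ojasiewicz's inequalities.
\begin{itemize}
\item[(G1)] The intersection of $\mathcal Z$ with a closed ball has finitely many connected components. Within each of them, any two points are joined by a curve of uniformly bounded length. Consequently any two points of a component of $\mathcal Z$ are joined by a rectifiable curve in $\mathcal Z$, and $F$ is constant on that component.
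\item[(G2)] Each component of $Z$, with value $F^*$, has a neighborhood on which $|F-F^*|^\theta\le C\|\nabla F\|$, for some $\theta\in(0,1)$.
\item[(G3)] If $Z\ne\emptyset$, then $\dist(x,Z)\le C\|\nabla F(x)\|^{\beta_0}$ on $\bar B(0,R)$, for some $\beta_0>0$.
\end{itemize}
Fix $\varrho\in(0,1/2]$ such that the closed $3\varrho$-neighborhoods of the components of $Z$ are disjoint and (G2) holds on them.

Call a component $Z_1$ of $Z$ \emph{non-minimizing} if the component of $\mathcal Z$ containing it has a point $\bar x$ that is not a local minimizer. Given such a $Z_1$ and $s>0$, call $W_j$ \emph{confined} if it is regular, $\bar\epsilon_j\le s$, and $\dist(z_{j+1},Z_1)\le\varrho$. The following lemma is the core of the paper.

\begin{lemma}\label{escape}
Let $Z_1$ be non-minimizing. There are constants $\lambda,s_0,C_3>0$ with the following property. If $C_0\sqrt{a_k}\le s\le s_0$, $N=\lceil C_3/s\rceil$ and $n_{k+N}\le2n_k$, then
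\[
P\big(W_{k-1},\dots,W_{k+N-1}\text{ are not all confined}\mid\F^{n_k}\big)\ge\exp(-Cs/a_k).
\]
\end{lemma}
\begin{proof}
We construct an adapted control $u$ on $W_k,\dots,W_{k+N-1}$ with $\|u^n\|\le K's$, for a constant $K'$. By Lemma~\ref{tilt} and $a_j\ge a_k/\kappa$, all the events $A_j(u)$ occur with conditional probability at least $\exp(-CNs^2/a_k)\ge\exp(-Cs/a_k)$. It then suffices to derive a contradiction from the assumption that all these events occur and all the windows are confined. After a window in which this assumption fails, the control is set to zero. We take $s_0\le\min\{\varrho,c_0/K'\}$.

\emph{Step 1: a successor map.} Let $F^*$ be the value of $F$ on $Z_1$. By (G2), a constant multiple $\Phi$ of $\sgn(F-F^*)|F-F^*|^{1-\theta}$ satisfies $\|\nabla\Phi\|\ge1$ at all points within $3\varrho$ of $Z_1$ where $\Phi\ne0$. Let $\ell(y)\in[0,\infty]$ be the least length of a curve in $\mathcal Z$ from $y$ to $\bar x$. This function is lower semicontinuous, and it is bounded on $Z_1$ by (G1).

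Consider $y$ with $\|y\|\le R+s$ and $\dist(y,Z_1)\le2\varrho$. Call $y$ \emph{flat} if $\Phi(y)=0$ and $y$ minimizes $F$ on $\bar B(y,s)$. Let $y^+$ be a minimizer over $\bar B(y,s)$ of $\ell$ if $y$ is flat, and of $F$ otherwise. We choose it to be a Borel function of $y$. Then
\begin{equation}\label{succ}
\begin{array}{ll}
\Phi(y^+)\le\max\{\Phi(y)-s,0\}&\text{if }\Phi(y)>0,\\
\Phi(y^+)=0\text{ and }\ell(y^+)\le\ell(y)-s\quad&\text{if $y$ is flat},\\
\Phi(y^+)<0&\text{if $\Phi(y)=0$ and $y$ is not flat},\\
\Phi(y^+)\le\Phi(y)-s&\text{if }\Phi(y)<0.
\end{array}
\end{equation}
For the first and last lines, follow the unit-speed curve of steepest descent from $y$. It exists as long as $\Phi\ne0$, and $\Phi$ decreases along it at rate at least $1$. For the second line, note that a flat $y$ lies in $Z_1$. Also $\|y-\bar x\|\ge s$, since otherwise $\bar x$ would be a local minimizer. So we can advance by $s$ along a shortest curve to $\bar x$. The third line holds by definition.

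\emph{Step 2: forgetting the past.} Put $B=8C_2$, and fix $\lambda\le\lambda_0$ so that
\[
\lambda B\le1,\qquad C_2\lambda BL\le1/2,\qquad 2C_2(\lambda B)^2\le c_2/2.
\]
Call a window \emph{quiet} if we use $u=0$ in it. In a quiet window $\omega_j\le s$, so $r_j\le2s+\lambda\Omega_j$. Suppose that $W_j$ is quiet and $\Omega_j\le B(g_j+\mu)$ for some $\mu>0$. Using \eqref{osc} and $g_j\le g_{j+1}+L\Omega_{j+1}$, we obtain
\[
\Omega_{j+1}\le2C_2(2g_{j+1}+2s+\mu)\le B\big(g_{j+1}+\max\{s,\mu/2\}\big).
\]
We start with $\lceil\log_2(2R/s)\rceil$ quiet windows. Since $\Omega_k\le2R$, we then have
\begin{equation}\label{inv}
\Omega_j\le B(g_j+s),
\end{equation}
and further quiet windows preserve \eqref{inv}.

\emph{Step 3: following a guide.} From now on we maintain \eqref{inv}, together with an $\F^{n_j}$-measurable point $y_j$ such that $\|y_j-z_j\|\le s$. Initially $y_j=z_j$. Fix $K\ge L$ such that $c_2t^2/2\ge2t+2L+18C_2$ for all $t\ge K$.

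If $g_j>Ks$, we make $W_j$ quiet and put $y_{j+1}=z_{j+1}$. Here $r_j\le3s+\lambda Bg_j$, so \eqref{desc} gives
\[
F(y_{j+1})\le F(z_j)-\tfrac{c_2}2g_j^2+18C_2s^2\le F(z_j)-2sg_j-2Ls^2\le F(y_j^+).
\]
The last step uses $\|y_j^+-z_j\|\le2s$. In this case $\nabla F(y_j)\ne0$, so $y_j$ is not flat.

If $g_j\le Ks$, we put $y_{j+1}=y_j^+$ and steer toward this point. For $b\in\R^d$ define the ramp
\begin{equation}\label{ramp}
\pi_i^n(b)=\min\Big\{1,\sum_{m=n_j}^{n-1}\alpha_i^m\Big\}\,b_i,\qquad n_j\le n\le n_{j+1}.
\end{equation}
In a regular window it runs from $0$ to $b$. Its increments have the form $\Lambda^nw^n$, with $w^n$ adapted and $\|w^n\|\le\|b\|$. Take $b=y_j^+-z_j$. Let $u^n=-v^n-w^n$ if this vector has norm at most $K's$, and $u^n=0$ otherwise.

We show by induction that the second alternative does not occur. If it has not occurred before tick $n$, then for $n_j\le m\le n$
\[
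\|x^m-z_j-\pi^m(b)\|=\Big\|\sum_{l=n_j}^{m-1}\Lambda^l(M^{l+1}-u^l)\Big\|\le s.
\]
These iterates are therefore within $3s$ of $z_j$. Those of $W_{j-1}$ are within $B(K+1)s$ of $z_j$ by \eqref{inv}, and no delay reaches further back. Since $g_j\le Ks$ and $\bar\epsilon_j\le s$, we get $\|v^n+w^n\|\le K's$ for a suitable constant $K'$. This completes the induction. At the end of the window, $\|z_{j+1}-y_{j+1}\|\le s$ and $\Omega_{j+1}\le4s$, so \eqref{inv} persists.

\emph{Step 4: counting.} In both cases, \eqref{succ} holds with $(y_j,y_{j+1})$ in place of $(y,y^+)$. The sign of $\Phi(y_j)$ therefore never increases. Since $\Phi$ is bounded near $Z_1$ and $\ell$ is bounded on $Z_1$, each of the three signs lasts for at most $C/s$ windows. Step 2 also takes at most $C/s$ windows. For large $C_3$ this is a contradiction.
\end{proof}

\subsection{Convergence Analysis of \eqref{iter}}
Part (a) of the main theorem is a stationarity statement, and its proof adapts an argument of \cite{TD}. The new conclusion is part (b).

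\begin{theorem}\label{main}
Assume (A1), (A2), (A4) and (A5). There are constants $\delta,\beta,C>0$, depending only on $f$, the law of $\xi$, the block sizes, $R$, $T$ and $\kappa$, such that for $\epsilon\le\delta$ the following hold almost surely on the event (A3).
\begin{itemize}
\item[(a)] There is a connected component $\mathcal C$ of $\{\nabla F=0\}$ such that
\[
\limsup_{n\to\infty}\dist(x^n,\mathcal C)\le C\epsilon^\beta.
\]
\item[(b)] Suppose in addition that almost surely, for all large $n$,
\begin{equation}\label{key}
\sqrt{a(n)}+\|\epsilon^n\|\le\delta\,a(n)\log n.
\end{equation}
Then (a) holds with a component $\mathcal C$ all of whose points are local minimizers of $F$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by letting $\epsilon\downarrow0$. Take $\lambda=2C_1\epsilon$. By Lemma~\ref{regular}, all late windows are regular and satisfy $r_k\le C\sqrt\epsilon$. Thus \eqref{desc} gives
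\begin{equation}\label{late}
F(z_{k+1})\le F(z_k)-c_2g_k^2+C\epsilon.
\end{equation}
Let $t$ lie strictly between $\liminf F(z_k)$ and $\limsup F(z_k)$. Then $F(z_k)\le t<F(z_{k+1})$ for infinitely many $k$. For such $k$, \eqref{late} gives $g_k\le C\sqrt\epsilon$ and $t\le F(z_k)+C\epsilon$. For small $\delta$, compactness and (G2) place $t$ within $C\sqrt\epsilon$ of the finite set $F(Z)$. Hence $\limsup F(z_k)-\liminf F(z_k)\le C\sqrt\epsilon$.

Now \eqref{late} and \eqref{osc} give $\limsup_n\|\nabla F(x^n)\|\le C\epsilon^{1/4}$. For small $\delta$ this forces $Z\ne\emptyset$, and (G3) gives $\limsup_n\dist(x^n,Z)\le C\epsilon^\beta<\varrho$ with $\beta=\beta_0/4$. Since $x^{n+1}-x^n\to0$, the late iterates all lie near the same component $Z_1$ of $Z$. Let $\mathcal C$ be the component of $\mathcal Z$ that contains it.

(b) There are finitely many components, so it suffices to exclude a fixed non-minimizing $Z_1$. Take $\lambda$ from Lemma~\ref{escape}, and let $\delta<\lambda/C_1$. On the range $2^j\le n<2^{j+1}$ we use the scale
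\[
s_j=2C_0\delta\,a(2^j)\log2^j.
\]
Let $j$ be large. By \eqref{key}, $C_0\sqrt{a(n)}\le s_j$ and $\|\epsilon^n\|\le s_j$ on this range. By (A5), $s_j\le4C_0\delta^2\le s_0$ for small $\delta$. So if the run settles near $Z_1$ as in (a), then all windows inside late ranges are confined.

Condition \eqref{key} also gives $a(2^j)\ge c/j^2$ and $s_j\ge c/j$. The range therefore contains at least $c\,2^ja(2^j)s_j\ge c\,2^j/j^3$ disjoint groups of $\lceil C_3/s_j\rceil+1$ consecutive windows. By Lemma~\ref{escape}, each group contains an unconfined window with conditional probability, given the past, at least
\[
\exp(-Cs_j/a(2^j))\ge\exp(-C'\delta j)\ge2^{-j/2},
\]
provided that $\delta$ is small. These probabilities have an infinite sum. By L\'evy's conditional Borel--Cantelli lemma, infinitely many groups contain an unconfined window, almost surely. Hence the run settles near $Z_1$ with probability zero.
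\end{proof}

\begin{remark}[Vanishing errors]\label{vanish}
Suppose that (A5) holds with $\epsilon=0$, that $a(n)\log^2n\to\infty$, and that $\|\epsilon^n\|=o(a(n)\log n)$ almost surely. Then \eqref{key} holds for every $\delta$, so the theorem applies for every $R$. Almost every bounded run converges to a connected set of local minimizers, and no constant of the problem needs to be known.
\end{remark}

\begin{remark}[Persistent errors]
Suppose that $\limsup\|\epsilon^n\|\le\epsilon_0$, where $\epsilon_0>0$, and that $\limsup\tau(n)/\log n$ is bounded by a constant. The number $\delta$ depends on the step-sizes only through $\kappa$ and $T$, so we may choose $a(n)=2\epsilon_0/(\delta\log(n+2))$. Then \eqref{key} holds, and (A5) holds with $\epsilon=O(\epsilon_0)$. Under (A4) and for small $\epsilon_0$, runs satisfying (A3) converge to an $O(\epsilon_0^\beta)$-neighborhood of a set of local minimizers. This is the conclusion stated in \cite{RRQ}, with minima understood locally.
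\end{remark}

\section{The Algorithm}
We apply Theorem~\ref{main} to the flooding protocol of \cite[Algorithm 1]{RRQ}, changing only the step-sizes and adding random signs. Fix $p\in(1,2)$ and let $a(n)=(\log(n+2))^{-p}$. Each agent stores a time-stamped list $\hat X_i$ of estimates of all blocks. At every tick, agent $i$ does the following.
\begin{enumerate}
\item If $i\in Y^n$, it draws a vector $\chi$ of independent random signs and subtracts $a(\nu(n,i))(\nabla_{x_i}f(\hat X_i,\xi^n)+\chi)$ from its own block.
\item It transmits its list to its out-neighbors.
\item For each block, it keeps the newest entry that it has seen.
\end{enumerate}

\subsection{Network requirement (A6) and convergence}
\begin{itemize}
\item[\textbf{(A6)}] There are $p_0>0$ and a strongly connected digraph on the agents such that, at each tick and conditionally on the past, each edge delivers with probability at least $p_0$. Also, $P(i\in Y^n\mid\F^{n-1})\ge p_0$ for all $i$ and $n$.
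\end{itemize}
The links may depend on each other and on the iterates.

\begin{lemma}\label{net}
Under (A6), the algorithm satisfies (A2), (A4) and (A5) with $\kappa=2$, $T=4/p_0$ and $\epsilon=0$.
\end{lemma}
\begin{proof}
Condition (A2) is clear. Since $|W_k|/\log n_k\to\infty$, Azuma's inequality and the Borel--Cantelli lemma show that each agent updates at least $p_0|W_k|/2$ times in every late window. Hence $\nu(n,i)\ge p_0n/3$ eventually, and $a_k/2\le a(\nu(n,i))\le2a(n)$ for $n\in W_k$. As $|W_k|\ge T/a_k$, (A4) follows.

The delays are handled as in \cite{RRQ}. In any $D$ consecutive ticks, a fixed path from $j$ to $i$ delivers edge after edge with conditional probability at least $p_0^D$. So $P(\tau_{ji}(n)>mD)\le(1-p_0^D)^m$, and $\tau(n)=O(\log n)$ almost surely. Since $p>1$, (A5) holds with $\epsilon=0$.
\end{proof}

The random signs provide (A1)(ii). Lemma~\ref{net} and Remark~\ref{vanish} therefore give the following result.

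\begin{theorem}\label{algo}
Under (A1)(i), (A1)(iii) and (A6), almost every bounded run of the algorithm converges to a connected set of local minimizers of $F$.
\end{theorem}

\section{Sharpness of the Results}
Each term on the left of \eqref{key} corresponds to a way of trapping the iterates. Errors can push them back toward a saddle directly. Clocks can do so with a force of order $\sqrt{a(n)}$, by choosing who moves in response to the fluctuations. The latter mechanism is known in physics as a feedback ratchet \cite{CDP}.

Let $p>1$ and let $N_0$ be large. Let $h_j=\log(j+N_0)$, or $h_j=(j+N_0)^{\eta/p}$ with $0<\eta\le1/2$. In both cases
\begin{equation}\label{hj}
h_j\ge\log(j+N_0),\qquad h_{j+1}/h_j=1+O(h_j^{-2p}),\qquad h_{2j}^p\le\sqrt2\,h_j^p.
\end{equation}
In this section constants do not depend on $N_0$, and $o(\cdot)$ is uniform in $j$ as $N_0\to\infty$. We need a drift bound in the manner of Hajek \cite{Haj}.

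\begin{lemma}\label{trap}
Let $q,r>0$ and $p-q-r>1$. Let $(X_j)$ be an adapted real sequence with $X_1<h_1^{-r}/2$. Suppose that, before the first $j$ with $X_j\ge h_j^{-r}$, we have $|X_{j+1}-X_j|\le Ch_j^{-p}$, and that this increment has conditional mean at most $-ch_j^{-p-q}$ whenever $X_j\ge h_j^{-r}/2$. If $N_0$ is large, then $X_j<h_j^{-r}$ for all $j$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Put $S_j=\gamma h_j^{p-q}(X_j-h_j^{-r})$, with a small constant $\gamma>0$. While $X_j$ lies in the band $[h_j^{-r}/2,h_j^{-r})$, \eqref{hj} gives
\[
S_{j+1}-S_j=\gamma h_{j+1}^{p-q}(X_{j+1}-X_j)+o(h_j^{-2q}).
\]
By Hoeffding's lemma, the conditional mean of $e^{S_{j+1}-S_j}$ is then at most $\exp((-c\gamma+C\gamma^2+o(1))h_j^{-2q})\le1$.

When the sequence enters the band from below at time $j$, we have $S_j\le-\gamma h_j^{p-q-r}/3$. By the maximal inequality for supermartingales, that visit ends above the band with probability at most $\exp(-\gamma h_j^{p-q-r}/3)$. The sum of these bounds over $j$ is at most $1/2$ for large $N_0$.
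\end{proof}

\begin{theorem}\label{sharp}
In each of the following cases, for large $N_0$, there is an instance of \eqref{iter} with a coercive polynomial objective, at most two agents and no delays, such that (A1), (A2), (A4) and (A5) hold with $\epsilon=0$, and with probability at least $1/2$ the iterates converge to an isolated stationary point that is not a local minimizer.
\begin{itemize}
\item[(a)] $a(n)=(\log(n+N_0))^{-p}$ and $\|\epsilon^n\|\le(\log(n+N_0))^{-q}$, for any $0<q<p-1$.
\item[(b)] $a(n)=(\log(n+N_0))^{-p}$ and $\epsilon^n=0$, for any $p>2$.
\item[(c)] $a(n)=(n+N_0)^{-\eta}$ and $\epsilon^n=0$, for any $0<\eta\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
We take $f(x,\xi)=F(x)+\langle\xi,x\rangle$, where $\xi$ is a vector of independent random signs. Let $\phi(u)=u^m+u^{m+1}$ with $m\ge3$ odd.

(a) Choose $0<r<p-q-1$ and $m$ with $r(m-1)>q$. Take one agent, always active, with $F=\phi$, $x^1=0$ and $\epsilon^n=h_n^{-q}\sgn x^n$. For $|x|\le h_n^{-r}$ we have $\phi'(x)=o(h_n^{-q})$. So Lemma~\ref{trap} applies to $X_n=|x^n|$.

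(b), and (c) for $\eta\le1/2$. In both cases $a(n)=h_n^{-p}$ with $p>2$; in (c) we take $p=3$. Put $q=p/2$, and choose $r$ and $m$ as in (a). Take two scalar agents started at the origin, and
\[
F=\tfrac12v^2+\phi(u),\qquad u=x_1+x_2,\quad v=x_1-x_2.
\]
At tick $2j-1$ both agents update. At tick $2j$ only agent 1 updates if $uv\ge0$ at $x^{2j-1}$, and only agent 2 updates otherwise. This rule satisfies (A4).

Write $a=a(j)$ and $\sigma=\sqrt a$. Evaluate $u$ and $v$ at $x^{2j-1}$, and put
\[
X_j=|u|+\gamma\sigma\cos(v/\sigma),
\]
with a small constant $\gamma>0$. Let $\Delta$ denote the change over the two ticks, and let $\E_j$ denote expectation given $\F^{2j-1}$. The three updates have step-sizes in $[a/\sqrt2,a]$, by \eqref{hj}. Until $X_j$ reaches $h_j^{-r}$ we have $\phi'(u)=o(\sigma)$. Each tick replaces $v$ by a convex combination of $v$ and numbers in $[-2,2]$, so $|v|\le2$. Hence $\Delta u$ and $\Delta v$ are $O(a)$.

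The term $v^2/2$ contributes $-\alpha v$ to $\Delta u$ when agent 1 takes a step of size $\alpha$, and $+\alpha v$ when agent 2 does. The favored agent has total step-size at least $\sqrt2a$, and the other at most $a$. When $X_j\ge h_j^{-r}/2$, the sign of $u$ does not change during the two ticks, so
\[
\E_j\Delta|u|\le-(\sqrt2-1)a|v|+o(a\sigma).
\]
Moreover $|\E_j\Delta v|\le Ca|v|+o(a\sigma)$ and $a^2/2\le\E_j(\Delta v)^2\le Ca^2$. Taylor's formula and the inequality $\cos t\ge1-|t|$ give
\begin{align*}
\E_j\Delta\big(\sigma\cos(v/\sigma)\big)&=-\sin(v/\sigma)\,\E_j\Delta v-\frac{\cos(v/\sigma)}{2\sigma}\E_j(\Delta v)^2+O(a^2)\\
&\le Ca|v|-a\sigma/4+o(a\sigma).
\end{align*}
The term $O(a^2)$ covers both the remainder and the change of $\sigma$ with $j$.

For small $\gamma$ we conclude that $\E_j(X_{j+1}-X_j)\le-\gamma a\sigma/8=-\gamma h_j^{-p-q}/8$ when $X_j\ge h_j^{-r}/2$. Also $X_{j+1}-X_j=O(a)$. By Lemma~\ref{trap}, with probability at least $1/2$ the run is bounded and $u\to0$. Theorem~\ref{main}(a) then gives $x^n\to0$.

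(c) for $\eta>1/2$. One agent suffices, as with the touchpoints of \cite{Pem2}. Take $F=\phi$, $x^1=1/2$, $0<r<\eta-1/2$ and $r(m-2)\ge1$. Put $b_n=(n+N_0)^{-r}$ and $\zeta^n=\sum_{l\ge n}a(l)\xi^l$. By Hoeffding's inequality, $|\zeta^n|\le b_n$ for all $n$ with probability at least $1/2$. We work on this event.

The sequence $y^n=x^n-\zeta^n$ satisfies $y^{n+1}=y^n-a(n)\phi'(x^n)$. If $2b_n\le y^n\le1$, then $0<x^n\le2y^n$, and for large $N_0$
\[
y^n\ge y^{n+1}\ge y^n-Ca(n)(y^n)^{m-1}\ge2b_n-Ca(n)(2b_n)^{m-1}\ge2b_{n+1}.
\]
By induction the run stays in $(0,2]$. By Theorem~\ref{main}(a), it converges to $0$.
\end{proof}

\section{Special Case: Prescribed Clocks}
By Theorem~\ref{sharp}(c), power-law step-sizes cannot exclude degenerate saddles. We now show that every step-size sequence allowed by (A2) with $a(n)\log n\to0$ excludes strict saddles, if the clocks do not react to the samples. The delays may still do so. The window dynamics need not have a limiting linearization, so we use an indefinite quadratic form that works for all schedules at once.

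Let $H=\nabla^2F(\bar x)$ have a negative eigenvalue with unit eigenvector $\mathbf e$, and take $R>\|\bar x\|+1$. Constants may now depend on $H$.

\begin{lemma}\label{cone}
There are a quadratic form $V$ with $V(\mathbf e)>0$, a number $\gamma>0$ and a ball $U$ around $\bar x$ with the following property. Suppose that two runs have the same clocks, stay in $U$ from tick $n_{k+1}$ on, and have regular windows $W_j$ for all $j>k$. Mark the second run by primes and put $\rho_j=\omega_j+\vartheta_j$. Then
\[
V(z_{k+1}-z'_{k+1})\le C\sum_{j>k}(1+\gamma)^{k-j}\big(\rho_j^2+(\rho_j')^2\big).
\]
\end{lemma}
\begin{proof}
Let $P_j$ be the time-ordered product of the matrices $\mathrm{Id}-\Lambda^nH$ over $n\in W_j$. Put $G(y)=\langle y,Hy\rangle/2$. Lemma~\ref{exact} gives $G(P_jy)\le G(y)-c\|Hy\|^2$ and $\|P_jy-y\|\le C\|Hy\|$. Diagonalizing $H$, we find $\gamma>0$ such that $\gamma|G(y)|\le c\|Hy\|^2/2$ for all $y$. By Young's inequality, $\|P_jy\|^2\le(1+\gamma/2)\|y\|^2+C\|Hy\|^2$. So for small $\mu>0$ the form $V(y)=-G(y)-\mu\|y\|^2$ satisfies $V(\mathbf e)>0$ and
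\begin{equation}\label{expand}
V(P_jy)\ge(1+\gamma)V(y)+\tfrac12\mu\gamma\|y\|^2.
\end{equation}

Choose $U\subset\bar B(\bar x,1)$ so that $\|\nabla^2F-H\|\le t$ on $U$, and put $y_j=z_j-z_j'$. By \eqref{int} and Gronwall's inequality,
\[
\|y_{j+1}-P_jy_j\|\le Ct\|y_j\|+C(\rho_j+\rho_j').
\]
For small $t$, the last term of \eqref{expand} absorbs the resulting terms in $\|y_j\|^2$. Thus $V(y_{j+1})\ge(1+\gamma)V(y_j)-C(\rho_j^2+(\rho_j')^2)$. Iterating this inequality gives the claim, because $V(y_j)$ is bounded.
\end{proof}

\begin{theorem}\label{strict}
Assume (A1)(i), (A1)(ii), (A2), (A4), and (A5) with $\epsilon=0$. Let $F$ be twice continuously differentiable. Suppose that all the sets $Y^n$ are $\F^0$-measurable, that the delays are stochastically dominated by one integrable random variable $\bar\tau$, and that $\|\epsilon^n\|=o(\sqrt{a(n)})$ almost surely. Then, almost surely, $x^n$ does not converge to a strict saddle of $F$.
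\end{theorem}
\begin{proof}
Countably many balls $U$ from Lemma~\ref{cone} have interiors covering all strict saddles. Fix one of them, fix $k_0$, and take $\lambda=\lambda_0$. Let $E$ be the event that the run stays in $U$ from tick $n_{k_0}$ on and that all $W_j$ with $j\ge k_0$ are regular. By Lemma~\ref{regular}, it suffices to show that $P(E)=0$.

On $E$, Lemma~\ref{regular} and Cauchy--Schwarz give, for large $j$,
\[
\vartheta_j^2\le C\bar\epsilon_j^2+C\sum_{n\in W_j}a(n)\min\{1,a(n)\tau(n)\}^2.
\]
Since $\min\{1,a\bar\tau\}^2\le a\bar\tau$, dominated convergence gives $\E\min\{1,a\bar\tau\}^2=o(a)$ as $a\to0$. Hence the events
\[
E_k=E\cap\Big\{\sum_{j\ge k}(1+\gamma)^{k-j}\vartheta_j^2\le a_k\Big\}
\]
satisfy $P(E\setminus E_k)\to0$.

Following an idea of Jin et al.\ \cite{Jin}, we compare two runs displaced along $\mathbf e$. Let $s=C_0\sqrt{a_k}$, and let $K$ be a large constant. Let $\tilde x^n$ be the recursion of Lemma~\ref{exact} for $\tilde F$, started at $z_k$. For each sign, let $\pi^n$ and $w^n$ come from the ramp \eqref{ramp} on $W_k$ with $b=\pm Ks\mathbf e$, and put
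\[
u^n_\pm=\nabla\tilde F(\tilde x^n)-\nabla\tilde F(\tilde x^n+\pi^n)-w^n,\qquad\text{so that }\|u_\pm^n\|\le(L+1)Ks.
\]
The path $y^n=\tilde x^n+\pi^n$ satisfies $y^{n+1}=y^n-\Lambda^n(\nabla\tilde F(y^n)+u_\pm^n)$. On $A_k(u_\pm)\cap E_k$, Gronwall's inequality therefore gives
\begin{equation}\label{hit}
\|z_{k+1}-\tilde x^{n_{k+1}}\mp Ks\mathbf e\|\le Cs,
\end{equation}
with $C$ independent of $K$. Define
\[
A^\pm=A_k(u_\pm)\cap\Big\{\sum_{j>k}(1+\gamma)^{k-j}\omega_j^2\le C_4a_k\Big\}.
\]
By Lemma~\ref{regular} and Markov's inequality, the second event has probability at least $1/2$ given $\F^{n_{k+1}}$, if $C_4$ is large. Lemma~\ref{tilt} then gives $P(A^\pm\mid\F^{n_k})\ge p_K>0$ for all large $k$.

Suppose that two runs have the same clocks and the same $z_k$, and that one lies in $A^+\cap E_k$ and the other in $A^-\cap E_k$. By \eqref{hit}, $V(z_{k+1}-z'_{k+1})\ge cK^2a_k$. By Lemma~\ref{cone}, this quantity is at most $Ca_k$. For large $K$ this is impossible.

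A regular conditional distribution of the run given $\F^{n_k}$ is carried by runs with the same clocks and the same $z_k$. It must therefore give mass zero to one of the two sets $A^\pm\cap E_k$. Hence $P(E_k\mid\F^{n_k})\le1-p_K$ almost surely. By L\'evy's zero--one law, the left side converges in $L^1$ to the indicator of $E$. So $P(E)=0$.
\end{proof}

The delay assumption of \cite{RRQ} implies the ones used here; see Remark~\ref{olddelay}. If $F$ is analytic and has only nondegenerate stationary points, Theorems~\ref{main}(a) and \ref{strict} together show that almost every bounded run converges to a local minimizer.

\section{Conclusions}
Asynchronous delayed gradient descent finds local minimizers of every analytic objective, along bounded runs, when its step-sizes lie between the orders $1/\log^2n$ and $1/\log n$ and its errors are small compared with $a(n)\log n$. With a larger exponent in the step-size, the order of the updates alone can hold the agents at a saddle. The boundary cases $p=2$ and $q=p-1$ are settled here only when the constants satisfy \eqref{key}. It also remains open how much faster the step-sizes may decay, without losing the guarantee for degenerate saddles, when the clocks are prescribed.

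\end{document}
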